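# WHEN CAN A RANDOM SEARCH BE STOPPED?

Claude

*Autonomous unpublished manuscript*

We determine when a random search for the global minimum of a real-analytic function on a convex body can be stopped with prescribed confidence. Function values are exact, the sampling distributions have densities, and the prior information is a convex class of analytic functions. The confidence must hold for every member of the class, and termination is required almost surely for an arbitrary given distribution of test functions. Stopping is possible if and only if, almost surely, either the class rules out narrow wells as deep as the tolerance or finitely many values identify the function. If the class contains the polynomials, the identification time is the best stopping time, up to one evaluation and the permitted error probability. The proofs rest on a dichotomy: wherever the law of the values of a random analytic function at random points is singular, these values determine the function.

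Solis and Wets [1] showed that a random search which neglects no set of positive volume approaches the essential infimum of any measurable function. They then asked for a criterion that stops the search with a guaranteed probability of success, and judged that this quest "seems doomed to fail". Their reason was an observation of Dixon [2]: a smooth function can be redefined on an unsampled region so that its minimum lies there.

That argument does not apply within the analytic functions, which include every test function in [1]. Two distinct analytic functions agree only on a null set, so one exact value at a random point tells them apart. For which problems, then, does a stopping criterion exist? And how many evaluations does it need?

This note answers both questions for searches whose sampling distributions have densities. We first characterize the problems on which a search can be stopped, and then prove the dichotomy on which the characterization depends. Next we count evaluations and show by examples what the hypotheses exclude. An addendum applies the dichotomy to the absolute continuity of self-conformal measures. Our criteria use exact arithmetic, and we make no claim about their computational cost.

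Throughout, $S\subset R^n$ is compact and convex with nonempty interior $\Omega$, and $v$ is the uniform probability measure on $S$. Let $\mathcal A$ be the Borel subset of $C(S)$ consisting of the functions that are real-analytic in $\Omega$. We write $\alpha(f)=\min_S f$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation of a measure. Fix $\epsilon>0$ and $0<\beta<1$.

**P** *An unknown function $f$ belongs to a known class $F\subset\mathcal A$. Find a point of the optimality region $R_\epsilon(f)=\{x\in S\mid f(x)<\alpha(f)+\epsilon\}$, and stop.*

**Conceptual algorithm.**

*Step 0.* Start with the empty record $Z_0$ and $k=1$.

*Step 1.* Draw $\xi^k$ from a probability measure $\mu_k(\cdot\mid Z_{k-1})$ on $S$. Append $(\xi^k,f(\xi^k))$ to $Z_{k-1}$ to form $Z_k$. Let $x^k$ be the best point sampled so far.

*Step 2.* With probability $s_k(Z_k)$, stop and return $x^k$. Otherwise increase $k$ by one and go to Step 1.

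The $\mu_k$ and $s_k$ are Borel functions of the record. Let $T\le\infty$ be the number of evaluations. The search is *reliable on $F$* if
$$P_g[T<\infty,\ x^T\notin R_\epsilon(g)]\le\beta\quad\text{for every } g\in F.$$
We use two hypotheses.

$(H1)$ *Every $\mu_k(\cdot\mid Z_{k-1})$ has a density with respect to $v$.*

$(H2)$ *The class $F$ is convex.*

Hypothesis $(H1)$ allows arbitrary adaptation. The choice $\mu_k=v$ is *pure random search*.

A search that never stops is reliable, so we must also specify where it should stop. For this we take a *test function* $f$, meaning a Borel random element of $C(S)$ with values in $F$, independent of the randomness of the search. Its law is arbitrary. The search may be designed for this law, but it has to be reliable on all of $F$.

Two quantities govern the answer. The first measures how much room the class leaves for narrow wells. Let $d(f,g)=\int\min(1,|f-g|)\,dv$, and define the *gap*
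$$\Delta(f)=\alpha(f)-\lim_{\delta\downarrow0}\ \inf\{\alpha(g)\mid g\in F,\ d(f,g)<\delta\}\in[0,\infty].$$
The infimum may be restricted to a countable uniformly dense subset of $F$, so $\Delta$ is Borel. If $F$ has a common Lipschitz constant, then $\Delta=0$. If $F$ contains the polynomials, then $\Delta=\infty$. To see this, approximate $f$ by polynomials and subtract
$$\kappa_j(x)=j\left(1-|x-a|^2/(\operatorname{diam}S)^2\right)^j,\qquad a\in S.$$
These polynomials satisfy $\kappa_j(a)=j$ and $\kappa_j(x)\to0$ for $x\ne a$.

The second quantity is the time at which the record identifies $f$. Fix a version of the conditional law of $f$ given $Z_k$ under pure random search. Let $D_k$ be the set of records $z$ for which this law is a point mass at some $\varphi_k(z)\in\mathcal A$. Put
$$\tau=\inf\{k\ge0\mid Z_k\in D_k\}.$$
Under $(H1)$, changing the search multiplies the joint law of $f$ and $Z_k$ by a function of $Z_k$ alone. The same $D_k$ and $\varphi_k$ therefore serve for all searches.

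STOPPING THEOREM. *Suppose that $F\subset\mathcal A$ satisfies $(H2)$, and let $f$ be a test function. The following are equivalent.*

(i) *Some search satisfying $(H1)$ is reliable on $F$ and stops almost surely on $f$.*

(ii) *Under pure random search, almost surely $\Delta(f)<\epsilon$ or $\tau<\infty$.*

*When they hold, the search in* (i) *can be taken to be pure.*

The difficulty is to exclude a third reason for stopping. Exact values might obey a relation that every narrow well would destroy, while still leaving the function undetermined. The next theorem, proved in the following section, shows that this does not happen.

For a random function $g$, let $L_k(g)$ be the law of $Z_k$ under pure random search without stopping. Let $dz$ be the product of $k$ copies of $v\otimes\text{Lebesgue}$. Write
$$L_k(f)=h_k\,dz+(\text{a measure carried by a } dz\text{-null Borel set } N_k).$$

DICHOTOMY THEOREM. *Let $f$ be any random element of $\mathcal A$, and let $k\ge1$. Under pure random search, $Z_k\in N_k$ implies $Z_k\in D_k$ almost surely.*

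We also need a way to compare the behavior of one search on different functions. Under $(H1)$ there are Borel weights $w_k\ge0$, depending only on the search, such that
$$P_g[T=k,\ Z_k\in A]=\int_A w_k\,dL_k(g).$$
Indeed, $w_k$ is the product of the sampling densities, the probabilities of continuing at the earlier steps, and $s_k$. Truncating $w_k$ shows that, for any finite measure $\lambda$,
$$\|(\lambda-L_k(g_j))^+\|\to0\quad\text{implies}\quad\liminf_j P_{g_j}[T=k,\ Z_k\in A]\ge\int_A w_k\,d\lambda.\tag{1}$$

PROOF OF THE STOPPING THEOREM. Assume (ii). We use pure random search and stop when either of two tests is passed.

For the first test, take all triples $(u,\delta,c)$ with the following properties: $u$ belongs to a fixed countable dense subset of $C(S)$, the numbers $\delta\in(0,1)$ and $c$ are rational, and $\alpha(g)\ge c$ for all $g\in F$ with $d(g,u)\le2\delta$. List them as $(u_i,\delta_i,c_i)$, $i\ge1$, and choose $k_i$ with $(1-\delta_i)^{k_i}\le\beta2^{-i}$. The test is passed at step $k$ if, for some $i$ with $k_i\le k$, the first $k_i$ observed values are within $\delta_i$ of those of $u_i$ and the best value is below $c_i+\epsilon$.

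An error on $g\in F$ through the $i$th triple requires $\alpha(g)<c_i$. Then $d(g,u_i)>2\delta_i$, so $v[|g-u_i|>\delta_i]>\delta_i$. The total error probability is therefore at most $\sum_i\beta2^{-i}\le\beta$.

If $\Delta(f)<\epsilon$, there are rationals $c>\alpha(f)-\epsilon$ and $\delta\in(0,1)$ such that $\alpha(g)\ge c$ whenever $g\in F$ and $d(g,f)<4\delta$. Any $u$ in the dense set with $\|u-f\|\le\delta$ completes a listed triple. Since $f(x^k)\to\alpha(f)$ almost surely, the first test is eventually passed.

The second test is passed at step $k$ if, for some $l<k$, we have $Z_l\in D_l$, the function $\varphi_l(Z_l)$ takes the observed value at $\xi^{l+1}$, and the best value is below $\alpha(\varphi_l(Z_l))+\epsilon$. Distinct members of $\mathcal A$ agree on a null set, so this test has error probability zero on every $g\in\mathcal A$. On the test function it is eventually passed, almost surely, when $\tau<\infty$. This proves (i).

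Now suppose that (ii) fails, and consider a reliable search satisfying $(H1)$. Let $U$ be the Borel set of functions $g$ with $L_k(g)(D_k)=0$ for all $k$. If $f\notin U$, then for some $k$ one of the successive disjoint blocks of $k$ uniform evaluations almost surely falls in $D_k$. That block identifies $f$, and so does the whole record. Thus, under pure random search, the events $\tau=\infty$ and $f\in U$ coincide almost surely. It follows that $f$ belongs with positive probability to
$$B=U\cap\{\Delta\ge\epsilon\}.$$
We show that $P[T<\infty\mid f\in B]\le\beta$.

By the Dichotomy Theorem, conditioning $f$ on any subset of $U$ of positive probability makes every $L_k(f)$ absolutely continuous. In particular, taking $k=2$, the function $f$ is then almost surely nonconstant. By $(H1)$, every observed value almost surely exceeds $\alpha(f)$.

Fix $\gamma>0$. Partition $B$ into countably many Borel pieces, on each of which $c\le\alpha(f)<c+\gamma$ and $\|f\|\le M$ for some constants $c$ and $M$. Condition on one piece of positive probability. Since $\Delta(f)\ge\epsilon$, we can choose $g_j$ from a countable dense subset of $F$, as a Borel function of $f$, so that
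$$d(g_j,f)<1/j,\qquad\alpha(g_j)<c-\epsilon+2\gamma.$$
Let $f'$ be an independent copy of the conditioned $f$, and set
$$g_{j,\delta}=(1-\delta)g_j+\delta f'.$$
This function belongs to $F$ by $(H2)$. For small $\delta$ and all $j$, its minimum is at most $c-\epsilon+3\gamma$. By reliability, the probability of stopping on $g_{j,\delta}$ with best value at least $c+3\gamma$ is at most $\beta$.

For almost all $(\xi^1,\dots,\xi^k)$, the vectors of values of $f$ and $f'$ have densities. Translations and dilations act continuously on $L^1(R^k)$. Conditioning on $f$ and using the density of $f'$ gives the first limit below. Conditioning on $f'$ and using the density of $f$ gives the second:
$$L_k(g_{j,\delta})\xrightarrow[j\to\infty]{}L_k((1-\delta)f+\delta f')\xrightarrow[\delta\to0]{}L_k(f).$$
Both limits hold in total variation. Apply (1) along a diagonal sequence and sum over $k$. On our piece, the probability of stopping on $f$ with $f(x^T)\ge c+3\gamma$ is then at most $\beta$. Averaging over the pieces gives
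$$P[T<\infty,\ f(x^T)\ge\alpha(f)+3\gamma\mid f\in B]\le\beta.$$
Letting $\gamma\downarrow0$ gives $P[T<\infty\mid f\in B]\le\beta<1$, so (i) fails. ∎

Stephens and Baritompa [3] proved impossibility results for deterministic and stochastic algorithms on classes that permit local modification, as in Dixon's argument. Classes of analytic functions do not permit it. Bayesian criteria, such as those of Boender and Rinnooy Kan [4], are assessed under a prior, whereas reliability is required here for each function. Krieg [5] compares randomized and deterministic worst-case errors on convex symmetric classes at a fixed budget.

The tests used above have familiar ancestors. The first belongs with the topological criteria for statistical testing of Dembo and Peres [6]. The second is the random identity test; see Schwartz [7]. Hiding a large change on a set of small probability goes back to Bahadur and Savage [8]. What the Stopping Theorem adds is that, under its hypotheses, these two tests exhaust the possibilities.

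**The dichotomy.** Suppose that a record leaves two candidates for $f$. Their graphs meet above each sample point and, being analytic, separate at some finite order. Lifted to the space of derivatives of the preceding orders, the graphs cross in two different directions. We show that such crossings force absolute continuity.

Fix integers $m_1,\dots,m_k\ge0$. Let $G$ be the Euclidean space with coordinates $(t_i,y_{i,0},\dots,y_{i,m_i})$, $1\le i\le k$, and put
$$X_i=\frac{\partial}{\partial t_i}+\sum_{l<m_i}y_{i,l+1}\frac{\partial}{\partial y_{i,l}},\qquad Y_i=\frac{\partial}{\partial y_{i,m_i}}.$$
It is well known that $G$ is a stratified nilpotent group [9]. To describe the product, identify a point of the $i$th factor with a pair $(t,p)$, where $p(s)=\sum_l y_{i,l}s^l/l!$. Then
$$(t,p)(\tilde t,\tilde p)=(t+\tilde t,\ p(\cdot+\tilde t)+\tilde p).$$
Lebesgue measure is a two-sided Haar measure. The fields $X_i,Y_i$ are left invariant and divergence free, and they generate the Lie algebra. They are homogeneous of degree one for the dilations $t_i\mapsto rt_i$, $y_{i,l}\mapsto r^{m_i+1-l}y_{i,l}$. These dilations multiply volume by $r^Q$ for an integer $Q\ge2$. List the $2k$ fields as $V_1,\dots,V_{2k}$.

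We use two classical facts about convolution on $G$.

(a) There are locally integrable kernels $K_i$, smooth away from the origin and homogeneous of degree $1-Q$, such that $u=\sum_i(V_iu)*K_i$ for all $u\in C_c^\infty(G)$.

(b) For these kernels and $u\in C_c^\infty(G)$, the set where $|(V_ju)*K_i|>s$ has volume at most $C\|u\|_{L^1}/s$.

For $Q>2$, the $K_i$ are derivatives of Folland's fundamental solution of $\sum V_i^2$ [10]. Statement (b) is the weak type $(1,1)$ inequality for homogeneous singular integrals [11, Chapters I and XIII]. For $Q=2$ the group is $R^2$, and one uses the logarithmic potential.

Let $B_1$ be the Euclidean unit ball of $G$, and let $B_r$ be its image under the group dilation by $r$.

LEMMA 1. *For every $M$ there is $\eta>0$ such that no positive singular measure $\sigma$ of finite mass at least $1$, supported in $B_1$, satisfies*
$$V_i\sigma=\sum_jV_je_{ij}+b_i\qquad(1\le i\le2k)$$
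*with signed measures $e_{ij},b_i$ supported in $B_1$, $\|e_{ij}\|\le\eta$ and $\|b_i\|\le M$.*

PROOF. Otherwise there are such measures $\sigma_l$ with $\eta=1/l$. Convolve all the measures on the left with a smooth probability density of small support. This commutes with the $V_i$ and does not increase norms. Let $u_l$ be the mollified $\sigma_l$, and let $e^l_{ij},b^l_i$ be the other mollified measures. All their supports lie in one bounded set.

A compact null set carries all but $1/l$ of the mass of $\sigma_l$. We may therefore take the supports of the mollifiers so small that $u_l\to0$ in measure. By (a),
$$u_l=u_l'+u_l'',\qquad u_l'=\sum_{i,j}(V_je^l_{ij})*K_i,\qquad u_l''=\sum_ib^l_i*K_i.$$
By (b), $u_l'\to0$ in measure. Also $u_l'\to0$ as a distribution, because pairing it with a smooth compactly supported function amounts to integrating fixed smooth functions against the $e^l_{ij}$.

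The $u_l''$ are uniformly integrable on bounded sets, since the $K_i$ are locally integrable and the $b_i^l$ are bounded in $L^1$. Moreover $u_l''=u_l-u_l'\to0$ in measure. Hence $u_l''\to0$ in $L^1_{\rm loc}$. It follows that $u_l\to0$ as a distribution, which contradicts $\int u_l\ge1$. ∎

LEMMA 2. *Let $\nu^0,\nu^1$ be finite positive measures on an open set $O\subset G$. For each $i$, let $I_i^0,I_i^1$ be disjoint compact intervals. Suppose that there are Borel functions $q_i^a:O\to I_i^a$ such that*
$$X_i\nu^a+Y_i(q_i^a\nu^a)=0\quad\text{in }O\qquad(1\le i\le k,\ a=0,1).\tag{2}$$
*Then every positive measure dominated by a multiple of $\nu^0$ and by a multiple of $\nu^1$ is absolutely continuous.*

PROOF. Suppose not. Then there is a Lebesgue null set $E_0$ with $\nu^0(E_0)>0$ on which $\nu^1=c\,\nu^0$, where $c$ is a function bounded above and away from zero. Below, $C$ denotes constants that do not depend on $\eta\in(0,1)$.

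Choose a compact $E\subset E_0$ with $\nu^0(E)>0$ on which $c$ and all the $q_i^a$ oscillate by at most $\eta$. Let $\bar c$ and $\bar q_i^a$ be their values at one point of $E$, and let $\sigma_0$ be the restriction of $\nu^0$ to $E$. Choose an open set $W$ with $E\subset W\subset O$ such that the restriction $\omega$ of $\nu^0+\nu^1$ to $W\setminus E$ satisfies $\|\omega\|\le\eta\|\sigma_0\|$. Take $r$ so small that every translate $zB_r$ which meets $E$ lies in $W$. By Fubini's theorem, integrating over $z\in G$,
$$\int\big[\sigma_0(zB_r)+\eta^{-1}\omega(zB_r)\big]\,dz\le2^{Q+1}\int\sigma_0(zB_{r/2})\,dz.$$
Hence there is a point $z$ with $\sigma_0(zB_{r/2})>0$ at which the integrands satisfy the same inequality.

Left translation and dilation preserve (2). Use them to carry $zB_r$ onto $B_1$, and multiply all the measures by one constant, so that
$$\sigma_0(B_{1/2})=1,\qquad\sigma_0(B_1)\le C,\qquad\omega(B_1)\le C\eta.$$
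Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. The measure $\sigma=\chi\sigma_0$ is singular and has mass at least $1$. With $c_0=1$ and $c_1=\bar c$, we have
$$\|\chi\nu^a-c_a\sigma\|\le C\eta,\qquad\|q_i^a\chi\nu^a-c_a\bar q_i^a\sigma\|\le C\eta.$$
By (2),
$$X_i(\chi\nu^a)+Y_i(q_i^a\chi\nu^a)=(X_i\chi+q_i^aY_i\chi)\nu^a,$$
and the right side has norm at most $C$. Thus, for each $i$ and $a$,
$$c_a(X_i+\bar q_i^aY_i)\sigma=X_ie+Y_ie'+b,\qquad\|e\|+\|e'\|\le C\eta,\quad\|b\|\le C,$$
with $e,e',b$ supported in $B_1$.

The numbers $c_a$ and $|\bar q_i^1-\bar q_i^0|$ are bounded away from zero independently of $\eta$. We can therefore solve each pair of equations for $X_i\sigma$ and $Y_i\sigma$, with bounds of the same form. For small $\eta$ this contradicts Lemma 1. ∎

PROOF OF THE DICHOTOMY THEOREM. Let $g$ be a conditionally independent copy of $f$ given $Z_k$. Then $g$ has the law $\pi$ of $f$, is independent of $(\xi^1,\dots,\xi^k)$, and satisfies $g(\xi^i)=f(\xi^i)$ for all $i$. It suffices to show that the event
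$$\mathcal E=\{Z_k\in N_k,\ f\ne g\}$$
has probability zero. Suppose that its probability is positive.

A nonzero analytic function on $\Omega$ vanishes to finite order at any given point along almost every direction. By Fubini's theorem, one fixed direction has this property for $f-g$ at all the $\xi^i$, almost surely on $\mathcal E$. Use it as the first coordinate direction. Write $\xi^i=(t_i,u_i)$ with $u_i\in R^{n-1}$, and let $\partial$ denote differentiation in the first coordinate. Let $m_i+1\ge1$ be the order of vanishing of $f-g$ at $\xi^i$ in this direction.

By countability, we may shrink $\mathcal E$, keeping its probability positive, so that the $m_i$ are constant and the following holds. There are fixed open boxes $J_i\times W_i\subset\Omega$ containing $\xi^i$, and fixed disjoint compact intervals $I_i^0,I_i^1$, such that
$$\partial^{m_i+1}f\in I_i^0\quad\text{and}\quad\partial^{m_i+1}g\in I_i^1\quad\text{throughout }J_i\times W_i.$$
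Let $F^0$ be the set of functions that satisfy these conditions on $f$, and $F^1$ the set of those that satisfy the conditions on $g$.

For $u\in\prod W_i$, $t\in\prod J_i$ and $h\in\mathcal A$, define a point of $G$ by
$$j_u(t,h)=\big(t_i,\ h(t_i,u_i),\ \partial h(t_i,u_i),\dots,\partial^{m_i}h(t_i,u_i)\big)_{i\le k}.$$
Let $\nu_u^a$ be the image of $dt\otimes\pi|_{F^a}$ under $j_u$. This is a finite measure on $O=\{z\in G\mid t_i\in J_i\text{ for all }i\}$. For $\psi\in C_c^\infty(O)$,
$$\frac{\partial}{\partial t_i}\psi(j_u(t,h))=(X_i\psi)(j_u(t,h))+\partial^{m_i+1}h(t_i,u_i)\,(Y_i\psi)(j_u(t,h)).$$
The left side integrates to zero over $t$. Therefore $\nu_u^a$ satisfies (2), where $q_i^a$ is the conditional mean of $\partial^{m_i+1}h(t_i,u_i)$ given $j_u(t,h)$. This mean lies in $I_i^a$.

On $\mathcal E$ we have $j_u(t,f)=j_u(t,g)$. Consider the joint law of $u$ and this common point, restricted to $\mathcal E$. Each of $f$ and $g$ is independent of the sample points, so this law is dominated by a multiple of $du\otimes\nu_u^0$ and by a multiple of $du\otimes\nu_u^1$. By Lemma 2, applied for almost every $u$, it is absolutely continuous.

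On the other hand, this law is nonzero, and it is carried by the set where $((t_i,u_i),y_{i,0})_{i\le k}\in N_k$. That set is Lebesgue null, a contradiction. ∎

The two lemmas are not new in substance. In the plane the principle goes back to Alberti [12]. In Euclidean space it is due to De Philippis and Rindler [13], whose argument we have followed. De Philippis, Marchese, Merlo, Pinamonti and Rindler [14] extended it to stratified groups. We included the proof of the case needed here for ease of checking. Our contribution is to apply it to the derivatives of two conditionally independent copies of a random function. This handles tangencies of every order, so no transversality assumption is needed.

**Number of evaluations.** When the class contains the polynomials, the gap is infinite and only identification remains. We can then locate the best stopping time to within one evaluation.

TIMING THEOREM. *Let $f$ be any random element of $\mathcal A$.*

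(i) *Every search that satisfies $(H1)$ and is reliable on the polynomials has $P[T<\tau]\le\beta$.*

(ii) *Every sampling strategy satisfying $(H1)$ can be modified after step $\tau$, and given a stopping criterion, so that $T=\tau+1$ almost surely. The resulting search satisfies $(H1)$ and has error probability zero on every member of $\mathcal A$.*

PROOF. For (ii), whenever $Z_k\in D_k$, draw the next point uniformly from $R_\epsilon(\varphi_k(Z_k))$. Stop if the observed value is that of $\varphi_k(Z_k)$. If the true function differs from $\varphi_k(Z_k)$, this happens with probability zero. If it equals $\varphi_k(Z_k)$, the search stops at a point of the optimality region.

For (i), the Dichotomy Theorem gives $P[T=k<\tau]\le\int w_kh_k\,dz$. It therefore suffices to prove
$$\sum_{k\ge1}\int w_kh_k\,dz\le\beta.\tag{3}$$
Fix $K$. Let $\Gamma$ be a polynomial of degree $K$ whose coefficients are independent standard normal variables, independent of $f$. Let $r_j$ be the first polynomial with rational coefficients, in a fixed enumeration, such that $\|r_j-f\|\le j^{-2}$. Consider the random polynomials
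$$g_j=r_j+\Gamma/j-\kappa_j.$$

Fix $k\le K$ distinct points, none of them the center $a$ of $\kappa_j$. The values of $\Gamma$ at these points form a nondegenerate Gaussian vector. Replacing $r_j$ by $f$ thus changes the law of the values of $g_j$ by $O(1/j)$ in total variation. After this replacement, the values are those of $f$ plus an independent vector that tends to zero. Continuity of translation in $L^1$, followed by dominated convergence over the points, gives
$$\|(h_k\,dz-L_k(g_j))^+\|\to0.$$

Let $A_{k,M}$ be the set of records of length $k$ whose values are all at least $-M$. Since $\alpha(g_j)\to-\infty$ almost surely, reliability gives
$$\limsup_j\sum_{k\le K}P_{g_j}[T=k,\ Z_k\in A_{k,M}]\le\beta.$$
Apply (1), and then let $M$ and $K$ tend to infinity. This yields (3). ∎

Randomization is indispensable in (ii). Suppose that a deterministic search stops on some $f\in\mathcal A$ after sampling $\xi^1,\dots,\xi^k$. It behaves in the same way on $f-M\prod_i|x-\xi^i|^2$, where it errs if $M$ is large. A deterministic search that is reliable on $\mathcal A$ therefore never stops.

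**Examples.** By a *family with $p$ parameters* we mean a set of functions $\Phi_\theta\in\mathcal A$, indexed by an open set $\Theta\subset R^p$, such that $\Phi_\theta(x)$ is analytic on $\Theta\times\Omega$.

COROLLARY 1. *Given countably many such families, there is one search satisfying $(H1)$ that has error probability zero on all of $\mathcal A$ and stops almost surely within $p+2$ evaluations on every member of every listed family with $p$ parameters.*

*Conversely, suppose that $\theta$ has a density and that the functions $\partial\Phi_\theta/\partial\theta_i$, $1\le i\le p$, are almost surely linearly independent. Then every search that satisfies $(H1)$ and is reliable on the polynomials has $P[T\le p]\le\beta$ on $\Phi_\theta$.*

PROOF. Sample uniformly until, at some step $k$, a member $\Phi_\theta$ of a family with $p<k$ fits the whole record. Then draw one point uniformly from $R_\epsilon(\Phi_\theta)$ and stop. For sample points in $\Omega$, the fitting pairs (record, $\theta$) form a $\sigma$-compact set, so $\theta$ can be selected in a Borel way.

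Fix the true function $g\in\mathcal A$, and suppose that some $\Phi_\theta\ne g$ fits the record. At each $\xi^i$, some $x$-derivative of $\Phi_\theta-g$, possibly of order zero, vanishes and has nonzero $x$-gradient. For each choice of these derivatives, the $k$ equations define a manifold of dimension $p+nk-k<nk$ in the variables $(\theta,\xi^1,\dots,\xi^k)$. Its projection to $\Omega^k$ is null. There are countably many choices, so a wrong fit has probability zero.

For the converse, $\det\big(\partial\Phi_\theta(\xi^j)/\partial\theta_i\big)_{i,j\le p}$ is almost surely a nonzero analytic function of the sample points. Hence $L_k(\Phi_\theta)$ is absolutely continuous for $k\le p$, and (3) applies. ∎

The dimension count is the one used by Sontag [15] for parameter identification. As an illustration, one list can contain the polynomials of every degree together with the SQRN and Hartman functions of [1] with any number of terms. On a SQRN function with $m$ terms in $R^4$, the search stops within $5m+2$ evaluations without being told $m$ or the form of the function.

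For closed classes of infinite dimension, identification does not enlarge the set of solvable classes.

COROLLARY 2. *Let $F\subset\mathcal A$ be a closed, convex, infinite-dimensional subset of a Fréchet space that embeds continuously in $C(S)$. The following are equivalent.*

(i) *For every $\epsilon>0$, some search satisfying $(H1)$ is reliable on $F$ and stops almost surely on every member of $F$.*

(ii) *$\Delta=0$ on $F$; that is, the minimum value is lower semicontinuous on $F$ for convergence in measure.*

PROOF. If $\Delta=0$, use the first test in the proof of the Stopping Theorem.

Suppose that $\Delta(f_0)>0$. Choose $f_j\in F$ with the differences $f_j-f_0$ linearly independent. Let $t_j$ be independent and uniform on $[0,1]$, and set
$$f=(1-s)f_0+r,\qquad s=\sum_{j\ge1}\lambda_jt_j,\qquad r=\sum_{j\ge1}\lambda_jt_jf_j.$$
Take the $\lambda_j>0$ so small that $s\le1/2$ and the series converges in the Fréchet space. Then $(1-s)g+r\in F$ for every $g\in F$, and hence $\Delta(f)\ge\Delta(f_0)/2-2\|r\|$. After decreasing the $\lambda_j$, this is always at least some fixed $\epsilon>0$.

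Even when all $t_j$ with $j>k+1$ are given, $k$ evaluations impose only $k$ linear equations on $t_1,\dots,t_{k+1}$. So $\tau=\infty$ almost surely, and the Stopping Theorem shows that (i) fails. ∎

The hypotheses do real work. The Dichotomy Theorem is false for smooth functions: take a bump function with a random sign, and sample outside its support.

Hypothesis $(H1)$ excludes the reversals and deterministic local steps used in the implemented algorithms of [1], and it cannot be dropped. Let $S=[-1,1]$ and $F=\mathcal A$. Draw $\xi$ uniformly, evaluate at $\xi$ and $-\xi$, and stop if
$$f(\xi)^2+f(-\xi)^2=\epsilon^2/16.$$
For an analytic function, this almost surely happens only if the identity holds everywhere. In that case $\|f\|\le\epsilon/4$, and every point is in $R_\epsilon(f)$. So the criterion is reliable. It stops on $f=(\epsilon/4)\sin(\pi/4+u)$ for every odd analytic $u$. Yet if $u=\sum_j\gamma_jx^{2j+1}/j!$ with independent standard normal $\gamma_j$, no finite record identifies $f$. A single reversal can thus certify what no search satisfying $(H1)$ can.

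Even without $(H1)$, no search is both reliable on the entire functions and almost sure to stop on each of them. Let $f$ be the centered Gaussian entire function with covariance $\exp(x\cdot x')$. Its values at distinct points have a continuous positive joint density. Discard repeated evaluations, and center $\kappa_j$ at a point that the search samples with probability zero on $f$. Given the internal randomness of the search, the density of the observed values for $f-\kappa_j$ converges pointwise to that for $f$ wherever this point is not sampled. Since $\alpha(f-\kappa_j)\to-\infty$, Fatou's lemma and the last step of the proof of (3) give $P[T<\infty]\le\beta$. For this class, the pessimism of [1] is justified for every Borel search.

**Addendum.** The case $k=1$ of the Dichotomy Theorem has a consequence outside optimization. Let $S$ and $J$ be compact intervals. Let $\psi_1,\dots,\psi_m$ be analytic near $S\times J$, with $\psi_i(x,J)\subset J$ and $0<|\partial_y\psi_i|<1$ on $S\times J$. For an infinite word $\omega$ and any $y_0\in J$, put
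$$f_\omega(x)=\lim_{l\to\infty}\psi_{\omega_1}(x,\cdot)\circ\cdots\circ\psi_{\omega_l}(x,\cdot)(y_0).$$
Let the letters be independent with fixed positive probabilities $p_i$, and let $\nu_x$ be the law of $f_\omega(x)$. Define
$$H=-\sum_ip_i\log p_i,\qquad\Lambda(x)=-\sum_ip_i\int\log|\partial_y\psi_i(x,y)|\,d\nu_x(y).$$

COROLLARY 3. *If distinct infinite words give distinct functions $f_\omega$, then $\nu_x$ is absolutely continuous for almost every $x$ with $H>\Lambda(x)$.*

PROOF. The maps remain uniform contractions on a small complex neighborhood, so $f_\omega\in\mathcal A$. The measure $\nu_x$ is the unique stationary probability measure of the maps $\psi_i(x,\cdot)$. Its absolutely continuous and singular parts are both stationary, so one of them vanishes.

By the Dichotomy Theorem, for almost every $x$ at which $\nu_x$ is singular, the number $f_\omega(x)$ almost surely determines $\omega$. The dimension formula of Feng and Hu [16] states that
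$$\dim\nu_x=\big[H-H(\omega_1\mid f_\omega(x))\big]/\Lambda(x),$$
where $H(\cdot\mid\cdot)$ is conditional entropy. For such $x$ the conditional entropy is zero. Since $\dim\nu_x\le1$, we get $H\le\Lambda(x)$. ∎

For the maps $y\mapsto xy\pm1$ with equal weights, this is Solomyak's theorem [17] that $\sum\pm x^j$ has a density for almost every $x\in(1/2,1)$. For affine maps, Hochman [18] obtained full dimension under the same condition on distinct words. The absolute continuity theorems known to us require transversality, as in [19], or particular families of affine maps, as in [20] and [21]. We do not know of an earlier proof of Corollary 3 in this generality.

## References

[1] Solis, F. J. and Wets, R. J-B. (1981). Minimization by Random Search Techniques. *Math. Oper. Res.* **6** 19–30.

[2] Dixon, L. C. (1977). Global Optima without Convexity. Tech. Report, Hatfield Polytechnic. (As reported in [1].)

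[3] Stephens, C. P. and Baritompa, W. (1998). Global Optimization Requires Global Information. *J. Optim. Theory Appl.* **96** 575–588.

[4] Boender, C. G. E. and Rinnooy Kan, A. H. G. (1987). Bayesian Stopping Rules for Multistart Global Optimization Methods. *Math. Programming* **37** 59–80.

[5] Krieg, D. (2026). Randomized versus Deterministic Optimization for Convex and Symmetric Input Classes. arXiv:2611.37642.

[6] Dembo, A. and Peres, Y. (1994). A Topological Criterion for Hypothesis Testing. *Ann. Statist.* **22** 106–117.

[7] Schwartz, J. T. (1980). Fast Probabilistic Algorithms for Verification of Polynomial Identities. *J. Assoc. Comput. Mach.* **27** 701–717.

[8] Bahadur, R. R. and Savage, L. J. (1956). The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. *Ann. Math. Statist.* **27** 1115–1122.

[9] Warhurst, B. (2005). Jet Spaces as Nonrigid Carnot Groups. *J. Lie Theory* **15** 341–356.

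[10] Folland, G. B. (1975). Subelliptic Estimates and Function Spaces on Nilpotent Lie Groups. *Ark. Mat.* **13** 161–207.

[11] Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press.

[12] Alberti, G. (1993). Rank One Property for Derivatives of Functions with Bounded Variation. *Proc. Roy. Soc. Edinburgh Sect. A* **123** 239–274.

[13] De Philippis, G. and Rindler, F. (2016). On the Structure of $\mathcal A$-Free Measures and Applications. *Ann. of Math.* **184** 1017–1039.

[14] De Philippis, G., Marchese, A., Merlo, A., Pinamonti, A. and Rindler, F. (2025). On the Converse of Pansu's Theorem. *Arch. Ration. Mech. Anal.* **249**.

[15] Sontag, E. D. (2002). For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification. *J. Nonlinear Sci.* **12** 553–583.

[16] Feng, D.-J. and Hu, H. (2009). Dimension Theory of Iterated Function Systems. *Comm. Pure Appl. Math.* **62** 1435–1500.

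[17] Solomyak, B. (1995). On the Random Series $\sum\pm\lambda^n$ (an Erdős Problem). *Ann. of Math.* **142** 611–625.

[18] Hochman, M. (2014). On Self-Similar Sets with Overlaps and Inverse Theorems for Entropy. *Ann. of Math.* **180** 773–822.

[19] Peres, Y. and Schlag, W. (2000). Smoothness of Projections, Bernoulli Convolutions, and the Dimension of Exceptions. *Duke Math. J.* **102** 193–251.

[20] Shmerkin, P. (2014). On the Exceptional Set for Absolute Continuity of Bernoulli Convolutions. *Geom. Funct. Anal.* **24** 946–958.

[21] Saglietti, S., Shmerkin, P. and Solomyak, B. (2018). Absolute Continuity of Non-Homogeneous Self-Similar Measures. *Adv. Math.* **335** 60–110.
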